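\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\bx}{\mathbf{x}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}
\title{\LARGE \bf Perfect Distortion-Based Security for Arbitrary Dynamics\\ with a Key Logarithmic in the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyber-physical system that reports its state over a public link can use a short secret key to keep an eavesdropper's estimate far from the true state. We show that this requires no symmetry, linearity or Gaussianity. Consider any square-integrable state process with known law, dimension $n$ and horizon $T$. With $\log_2 n+3\log_2T+2\log_2\log_2(2nT)+O(1)$ key bits, the state can be sent without delay or error so that, at every time and for almost every transcript, the eavesdropper's mean square error is exactly what it would be with no observations. Some Markov chains need $\log_2n+2\log_2T-1$ bits. If a fraction $1-\epsilon$ of the maximum worst case distortion is enough, then $2\log_2(T/\epsilon)+8$ bits suffice in every dimension, and for fixed $\epsilon$ this is optimal up to an additive constant. The encoders use memory and private randomness, and we do not claim that they are computationally efficient.
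\end{abstract}

\section{Introduction}
An adversary who overhears a drone usually wants to know where the drone is, and has little use for the rest of the message. Distortion-based security takes this as the design goal. It asks that the adversary's best estimate of the state be poor, and in return it needs far less key than a one-time pad.

Agarwal, Karmoose, Diggavi, Fragouli and Tabuada~\cite{agarwal,cdc} developed this approach for dynamical systems. They showed that one key bit, used to mirror the trajectory, gives the largest possible average distortion when the law of the trajectory is symmetric about a point. They also introduced the worst case distortion, which is the adversary's error at the time and on the transcript most favorable to her. With $3n$ bits they reach $0.9998$ of its maximum for a class of linear systems. The initial state must be Gaussian, the inputs must be independent of the state, and no singular value of the system matrix may be below one. They leave the general case open. Obstacles, saturation and nonlinear feedback can each invalidate these hypotheses, so we ask: \emph{can a short key give the maximum distortion for every system, and how short can it be?}

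The difficulty is that the state must be sent in real time. With $M$ key values, the eavesdropper sees at most $M$ candidate trajectories. Her error is maximal at each time if the candidates, weighted by their posterior probabilities, have the same mean and variance as the prior. An encoder that knew the whole trajectory could arrange this with Carath\'eodory's theorem. A real-time encoder cannot. Each candidate might be the true one, so it must be able to make any move that the system can make, and the others must restore the balance at once. Candidates cannot branch either, because a key value decodes to only one trajectory. If every candidate balances its own moves with fresh key, the key length grows linearly with time.

We show that polynomially many candidates are always enough. Our main contributions are the following.

\noindent$\bullet$ For any process of length $T$ and any $d$ integrable statistics of its trajectory, we give a zero-delay scheme under which the posterior means of all the statistics equal their prior means. It uses $\log_2d+2\log_2T+2\log_2\log_2(2dT)+O(1)$ key bits (Theorem~\ref{thm:main}). Hence every square-integrable process can attain the maximum average and worst case distortions exactly, with $O(\log(2nT))$ bits (Corollary~\ref{cor:perfect}).

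\noindent$\bullet$ For every square-integrable process, $2\log_2(T/\epsilon)+8$ bits give a fraction $1-\epsilon$ of the maximum worst case distortion, in any dimension (Theorem~\ref{thm:approx}). For bounded processes that forget their past, the forgetting time replaces $T$ and the key lasts forever, with an additive loss in distortion (Theorem~\ref{thm:forever}).

\noindent$\bullet$ We prove lower bounds using finite Markov chains (Theorem~\ref{thm:converse}). Hiding $d$ statistics can take $\log_2d+\log_2T$ bits. With fewer than $2\log_2T-1$ bits, the worst case distortion can be an arbitrarily small fraction of its maximum, whatever the scheme.

Thus the key length that guarantees a fixed fraction of the maximum worst case distortion for all systems is $2\log_2T+O(1)$. For exact security our bounds differ by $\log_2T$ plus a doubly logarithmic term, and we do not close this gap.

\subsection{Related Work}
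Distortion as a measure of secrecy in Shannon's cipher system~\cite{shannon} goes back to Yamamoto~\cite{yamamoto}. Schieler and Cuff~\cite{schieler} showed that a key of sublinear length gives asymptotically maximal average distortion in block coding of memoryless sources. Tsai, Agarwal, Fragouli and Diggavi~\cite{tsai} treated single observations, and characterized perfect security of a function by the equality of its posterior and prior means. Zero-delay secure source coding is studied in~\cite{kaspi}. Calmon et al.~\cite{calmon} introduced symbol secrecy and achieved it for uniform sources with block codes. State-secrecy codes~\cite{tsiamis} protect linear systems by exploiting packet losses instead of a key. The closest results to ours are those of~\cite{agarwal,cdc} described above. Their schemes are much simpler than ours and, where they apply, their keys do not grow with $T$. We know of no earlier short-key, zero-delay scheme that is exact for general processes.

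Mathematically, Theorem~\ref{thm:main} is a causal form of the Carath\'eodory--Tchakaloff theorem~\cite{bayer}. A probability law is a mixture of laws that have at most $d+1$ atoms and the same $d$ moments~\cite{winkler}. Encrypting the index of the true atom therefore solves the problem with $d+1$ key values when delay is allowed. Beiglb\"ock and Nutz~\cite{nutz} prove a Tchakaloff theorem for martingales, whose bound on the support is exponential in $T$. In a static setting, Ercan~\cite{ercan} constructs unbiased atomic measures that satisfy a spectral inequality on every outcome.

Our proofs borrow several ideas. Repeated halving by low-discrepancy signs comes from~\cite{lsv}, the normalization of the statistics from Lewis~\cite{lewis}, and the linear correction of weights from calibration in survey sampling~\cite{deville}. Conditioning a particle system on one reference path is the idea behind conditional sequential Monte Carlo~\cite{andrieu}. What we add is a way to keep a non-branching particle system both unbiased and exactly balanced over time.

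\subsection{Notation}
We write $[m]=\{1,\dots,m\}$, $X_1^t=(X_1,\dots,X_t)$, and $A'$ for the transpose of $A$. The covariance of $Y$ is $R_Y$, and $R_{Y|Z}$ is its conditional covariance given $Z$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the operator norm of a matrix, and $\|\cdot\|_q$ is the Schatten $q$-norm of a matrix. For a vector $a$ we put $\Phi(a)=aa'/\|a\|$, with $\Phi(0)=0$. The letters $C,C_0,C_1,\dots$ denote absolute constants, and $C$ may change from line to line.

\section{System Model}
\subsection{System Dynamics}
The system (Alice) observes states, or state estimates, $X_1,\dots,X_T\in\R^n$. They may come from any plant $X_{t+1}=F_t(X_t,U_t,\xi_t)$, with any noise $\xi_t$ and any feedback law for $U_t$. Only the law of $X=X_1^T$ matters, and all parties know it. We write $P_t(\cdot|x_1^{t-1})$ for the conditional law of $X_t$ given the past. Whenever distortion is discussed, we assume $\E\|X_t\|^2<\infty$ for all $t$.

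\subsection{Communication and Attacker/Defender Models}
Alice and the receiver (Bob) share a $k$-bit key $K$, uniform on $[M]$ with $M=2^k$. Alice also has private randomness $\omega$, and $X$, $K$, $\omega$ are independent. At time $t$ she sends a packet
\[
Z_t=\mathcal E_t(X_1^t,K,\omega),
\]
with values in a standard Borel space. Bob must decode at once: $\Gamma_t(Z_1^t,K)=X_t$ almost surely. We call the maps $(\mathcal E_t,\Gamma_t)_t$ a \emph{scheme}. This class is wider than the deterministic memoryless encoders in the model of~\cite{agarwal}.

The eavesdropper (Eve) knows the scheme and has unlimited computing power. She observes the whole transcript $Z=Z_1^T$ and nothing else.

\subsection{Distortion Metrics}
We use the metrics of~\cite{agarwal}. Eve's least mean square error at time $t$ is $D(t,Z)=\tr R_{X_t|Z}$. The average and worst case distortions are
\[
D_E=\frac1T\sum_{t=1}^T\E\,D(t,Z),\qquad D_W=\min_{t\in[T]}\ \essinf_Z D(t,Z).
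\]
By the law of total variance, they are at most
\[
D_E^{\max}=\frac1T\sum_{t=1}^T\tr R_{X_t},\qquad D_W^{\max}=\min_{t\in[T]}\tr R_{X_t},
\]
respectively. Moreover, $D_E=D_E^{\max}$ if and only if $\E[X_t|Z]=\E X_t$ almost surely for all $t$.

\subsection{Design Goals}
We want to reach these maxima with as few key bits as possible. It is convenient to ask for more, following~\cite{tsai}.

\begin{definition}
Let $f:\R^{nT}\to\R^d$ be Borel with $\E\|f(X)\|<\infty$. A scheme \emph{hides} $f$ if $\E[f(X)|Z]=\E f(X)$ almost surely.
\end{definition}

\section{Encoding with Weighted Decoys}
\label{sec:decoys}
We design Eve's view first and derive the encoder from it.

\begin{definition}
A \emph{decoy system} of size $M$ is a random sequence $Z_1,\dots,Z_T$, with law $\Q$, together with Borel functions $x_t^i\in\R^n$ and $w_t^i>0$ of $Z_1^t$, for $i\in[M]$. We write $\bx_t^i=(x_1^i,\dots,x_t^i)$ and $w_0^i=1$. For every bounded Borel $\varphi$ we require
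\begin{equation}
\E_\Q\big[w_t^i\,\varphi(x_t^i)\,\big|\,Z_1^{t-1}\big]=w_{t-1}^i\int\varphi(\xi)\,P_t(d\xi|\bx_{t-1}^i).
\label{eq:unbiased}
\end{equation}
\end{definition}

Condition~\eqref{eq:unbiased} concerns one decoy at a time. The dependence between decoys is ours to choose.

\begin{lemma}
\label{lem:decoy}
Every decoy system of size $M$ yields a scheme with $M$ key values whose transcript has the same null sets as $\Q$, and for which
\[
X=\bx_T^K,\qquad \Pr(K=i\,|\,Z)=\frac{w_T^i}{\sum_{j}w_T^j}.
\]
\end{lemma}
\begin{IEEEproof}
Taking $\varphi=1$ shows that $w_t^i$ is a $\Q$-martingale. So $\Q_i=w_T^i\Q$ is a probability law equivalent to $\Q$. By~\eqref{eq:unbiased}, under $\Q_i$ the conditional law of $x_t^i$ given $Z_1^{t-1}$ is $P_t(\cdot|\bx_{t-1}^i)$.

When $K=i$, Alice draws $Z_t$ from its conditional law under $\Q_i$, given the earlier packets and given $x_t^i=X_t$. Bob outputs $x_t^K$. Suppose that, given $K=i$, the sequence $Z_1^{t-1}$ has its $\Q_i$-law and $X_1^{t-1}=\bx_{t-1}^i$. Since $(K,\omega)$ is independent of $X$, the conditional law of $X_t$ given $K=i$ and $Z_1^{t-1}$ is $P_t(\cdot|\bx_{t-1}^i)$. Hence the same two statements hold at time $t$. By induction $Z$ has law $\Q_i$ given $K=i$, and Bayes' rule gives the posterior.
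\end{IEEEproof}

\textbf{Remark (measurability).} We build decoy systems one step at a time. For almost every past, we exhibit a law of $Z_t$ that satisfies~\eqref{eq:unbiased} and is carried by a Borel set depending measurably on the past. It suffices to test~\eqref{eq:unbiased} on countably many $\varphi$, so the admissible pairs (past, law) form a Borel set. The Jankov--von Neumann theorem~\cite[Prop.~7.49]{bertsekas} gives a selection, which agrees almost surely with a Borel kernel. Also, $\bx_t^i$ and $X_1^t$ have equivalent laws. Almost sure identities between conditional expectations therefore hold along every decoy. We use both facts without further comment.

\section{Achieving the Maximum Distortion Exactly}
\label{sec:exact}

\begin{theorem}[Proof in Appendix~\ref{app:main}]
\label{thm:main}
There is an absolute constant $C$ with the following property. Let $X=X_1^T$ have any law, and let $f:\R^{nT}\to\R^d$ be Borel with $\E\|f(X)\|<\infty$. If
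\[
k\ \ge\ \log_2d+2\log_2T+2\log_2\log_2(2dT)+C,
\]
then some scheme with a $k$-bit key hides $f$.
\end{theorem}

\begin{corollary}
\label{cor:perfect}
Every square-integrable process has a scheme with $\log_2n+3\log_2T+2\log_2\log_2(2nT)+O(1)$ key bits such that, almost surely,
\[
\E[X_t|Z]=\E X_t\quad\text{and}\quad D(t,Z)=\tr R_{X_t}\qquad\text{for all }t\in[T].
\]
In particular, $D_E=D_E^{\max}$ and $D_W=D_W^{\max}$.
\end{corollary}
\begin{IEEEproof}
Hide $f(X)=(X_t,\|X_t\|^2)_{t\in[T]}$, for which $d=(n+1)T$.
\end{IEEEproof}

Hiding all the entries of $X_tX_t'$ as well costs $\log_2n+O(1)$ more bits and gives $R_{X_t|Z}=R_{X_t}$. For quantized states the packets can also be kept short.

\begin{corollary}
\label{cor:packets}
If every $X_t$ lies in a finite set $\mathcal X$, the scheme of Theorem~\ref{thm:main} can be chosen so that each packet has at most $\lceil\log_2|\mathcal X|\rceil+k+1$ bits.
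\end{corollary}
\begin{IEEEproof}
At each step of the construction in Appendix~\ref{app:main}, the law of $Z_t$ must be carried by a prescribed set and satisfy~\eqref{eq:unbiased}. The latter now fixes the mean of a bounded random vector with $M|\mathcal X|$ coordinates. This mean lies in the convex hull of the values taken on the prescribed set. By Carath\'eodory's theorem, some admissible law has at most $M|\mathcal X|+1$ outcomes. We use that law, and Alice sends the index of the outcome.
\end{IEEEproof}

\textbf{Example 1.} Let a drone move on a finite grid $\mathcal X$ under any known law. Hide the $T|\mathcal X|$ indicators $\mathbf 1\{X_t=x\}$. With $\log_2|\mathcal X|+3\log_2T+2\log_2\log_2(2T|\mathcal X|)+O(1)$ key bits, the whole transcript is then independent of $X_t$ for each $t$. Listening does not help Eve to locate the drone at any given time, whatever her loss function. For comparison, a one-time pad on the positions uses $T\log_2|\mathcal X|$ bits.

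\subsection{How the Scheme Works}
Assume $\E f(X)=0$ and let $V_t=\E[f(X)|X_1^t]$. We keep
\[
\sum_iw_t^i\,V_t(\bx_t^i)=0
\]
at every time. Once the decoys have moved, this sum is slightly off, and we correct it by changing the weights. The correction is small only if the vectors $V_t(\bx_t^i)$ are well spread in every direction. That cannot be arranged at the last moment, since $V_t$ may vanish outside a rare set of histories. We therefore measure the spread at each future time by a matrix, and control the conditional expectations of all these matrices from the start.

The first lemma chooses coordinates in which the spread is isotropic. It is a form of Lewis's theorem~\cite{lewis}.

\begin{lemma}
\label{lem:lewis}
Let $V\in\R^d$ be integrable. Let $E$ be the smallest linear subspace that contains $V$ almost surely, and let $r=\dim E$. There is a linear map $L:\R^d\to\R^r$, injective on $E$, such that $\E\,\Phi(LV)=I$. In particular, $\E\|LV\|=r$.
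\end{lemma}
\begin{IEEEproof}
Identify $E$ with $\R^r$, where we may assume $r\ge1$. The map $L\mapsto\E\|LV\|$ is a norm on $r\times r$ matrices. Hence $\E\|LV\|-\ln|\det L|$ has a minimizer $L$ among invertible matrices. Differentiating along $(I+\eta W)L$ at $\eta=0$ gives $\tr(W\,\E\Phi(LV))=\tr W$ for every $W$. Finally, extend $L$ linearly to $\R^d$.
\end{IEEEproof}

The second lemma performs one time step. Fix $N\ge1$ and a set of $r\le N$ coordinates. For a symmetric $N\times N$ matrix $Y$, let $Y^\circ$ be its principal submatrix on those coordinates. Define the set of \emph{labels}
\[
\mathcal S=\{(Y,a):\ 0\preceq Y\preceq I,\ a\in\R^r,\ Y^\circ=\Phi(a)\}.
\]
This set is compact, and $\|a\|\le1$ on it.

\begin{lemma}[Proof in Appendix~\ref{app:round}]
\label{lem:round}
There are absolute constants $C_0,C_1$ for which the following holds. Let $M\ge N$, split $[M]$ into halves $I_1,I_2$, put $q=\ln(16M)$, and let $\mu\ge C_0q$. For $i\in[M]$, let $\nu_i$ be a law on $\mathcal S$ and let $\rho_i\in[3/4,5/4]$. Suppose that
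\[
G=\diag\Big(\sum_{i\in I_1}\rho_i\!\int Y\,d\nu_i,\ \sum_{i\in I_2}\rho_i\!\int Y\,d\nu_i\Big)
\]
satisfies $\|G-\mu I\|\le\mu/4$. Let $\ell$ be a linear functional on symmetric $2N\times2N$ matrices with $|\ell(W)|\le\|W\|$.

Then there are jointly distributed labels $(Y_i,a_i)\in\mathcal S$ and numbers $\tilde\rho_i\in[1/2,2]$ such that
\begin{equation}
\E[\tilde\rho_i\,\varphi(Y_i,a_i)]=\rho_i\int\varphi\,d\nu_i
\label{eq:labelmean}
\end{equation}
for every bounded Borel $\varphi$. Moreover, with $\tilde G=\diag\big(\sum_{i\in I_1}\tilde\rho_iY_i,\sum_{i\in I_2}\tilde\rho_iY_i\big)$, almost surely:
\begin{enumerate}
\item[(a)] $\sum_i\tilde\rho_ia_i=\sum_i\rho_i\int a\,d\nu_i$;
\item[(b)] $|\tilde\rho_i-\rho_i|\le C_1\sqrt q/\mu$ for all $i$;
\item[(c)] $\|\tilde G-G\|\le C_1\sqrt{q\mu}$ and $|\ell(\tilde G-G)|\le C_1\sqrt q$.
\end{enumerate}
\end{lemma}

Part (a) is the exact balance. The bound on $\ell$ lets us make each new error nearly orthogonal to the error accumulated so far. The errors in $G$ then grow like $\sqrt t$ on every transcript.

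\section{Optimizing the Worst Case Distortion $D_W$}
\label{sec:worst}
If a small loss is allowed, the key no longer depends on the dimension.

\subsection{Finite Horizon}
\begin{theorem}[Proof in Appendix~\ref{app:approx}]
\label{thm:approx}
Let $0<\epsilon<1$. Every square-integrable process has a scheme with at most $2\log_2(T/\epsilon)+8$ key bits such that, almost surely,
\[
D(t,Z)\ge(1-\epsilon)\tr R_{X_t}\qquad\text{for all }t\in[T].
\]
In particular, $D_W\ge(1-\epsilon)D_W^{\max}$.
\end{theorem}

\subsection{Infinite Horizon}
Now let the process run forever, and let Eve see $Z=Z_1^\infty$. For an integer $\tau\ge1$, define
\[
\sigma_t^2(\tau)=\essinf\ \tr R_{X_t|X_1^{t-\tau}},
\]
with no conditioning when $t\le\tau$. This is the worst case distortion of an adversary who reads the states in the clear, but $\tau$ steps late.

\begin{theorem}[Proof in Appendix~\ref{app:approx}]
\label{thm:forever}
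Suppose $\|X_t\|\le B$ for all $t\ge1$, and let $0<\epsilon<1$. There is a scheme with at most $2\log_2(\tau/\epsilon)+6$ key bits such that $Z$ is independent of $K$ and, almost surely,
\[
D(t,Z)\ge\sigma_t^2(\tau)-\epsilon B^2\qquad\text{for all }t\ge1.
\]
\end{theorem}

\textbf{Example 2.} Consider a closed loop $X_{t+1}=F_t(X_t,\xi_t)$ on the ball of radius $B$, with $X_1,\xi_1,\xi_2,\dots$ independent. Suppose that each $F_t(\cdot,\xi)$ is $\gamma$-Lipschitz, with $\gamma<1$. Two trajectories driven by the same noise for $\tau$ steps end within $2B\gamma^\tau$ of each other. Comparing standard deviations gives $\sigma_t^2(\tau)\ge\tr R_{X_t}-4B^2\gamma^\tau$. With $\tau=\lceil\ln(4/\epsilon)/(1-\gamma)\rceil$, one finite key therefore gives $D(t,Z)\ge\tr R_{X_t}-2\epsilon B^2$ at all times.

\section{How Many Key Bits Are Necessary}
\label{sec:converse}
The dependence on $T$ cannot be removed in general.

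\begin{theorem}
\label{thm:converse}
Let $T\ge2$. The following hold for all schemes with $M$ key values.
\begin{enumerate}
\item[(a)] For every $d$, there are a finite Markov chain and a bounded $f$ with values in $\R^d$ that cannot be hidden if $M<dT$.
\item[(b)] For every $n$, there is a finite Markov chain in $\R^n$ for which $M<nT(T+1)/2$ implies both $D_E<D_E^{\max}$ and $D_W<D_W^{\max}$.
\item[(c)] For every $\eta>0$, there is a finite Markov chain in $\R$ with $D_W^{\max}=1$ for which $M<T(T+1)/2$ implies $D_W\le\eta$.
\end{enumerate}
\end{theorem}

All three parts use the same kind of process. A drone is given a mission $J_1$, chosen uniformly from a finite set that does not contain $0$. Mission $j$ has a deadline $s(j)\in[T]$. At each later step the mission is aborted with a fixed probability in $(0,1)$. We put $J_t=J_1$ before the abort and $J_t=0$ from then on.

\begin{lemma}
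\label{lem:mission}
Let each $X_t$ be a one-to-one function of $J_t$, and suppose $M<\sum_js(j)$. For every scheme there is a mission $j$ such that, with positive probability, $\Pr(J_{s(j)}=j\,|\,Z)=0$.
\end{lemma}
\begin{IEEEproof}
Let $\hat Z_t$ list the values of $J_t$ that the $M$ keys decode from $Z_1^t$, with invalid outputs replaced by $0$. This list takes finitely many values. Given a prefix $z=\hat Z_1^t$ of positive probability, call key $i$ \emph{$j$-active} if $\Pr(K=i,J_t=j\,|\,z)>0$. A $j$-active key must decode $j$ at time $t$.

Fix a value of $\hat Z_1$ of positive probability. Each key is active for at most one mission, so some mission $j$ has at most $s(j)-1$ active keys. Extending the prefix creates no new $j$-active key, because $J_{t+1}=j$ implies $J_t=j$.

Suppose that key $i$ is $j$-active after $z$. The next abort is independent of $(K,\omega,J_1^t)$. Hence the event $\{K=i,\ \hat Z_1^t=z,\ J_t=j,\ J_{t+1}=0\}$ has positive probability. So there is an extension of $z$, of positive probability, in which key $i$ decodes $0$ and is no longer active.

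After $s(j)-1$ extensions we have a prefix $z$ of length $s(j)$ with no $j$-active key. The event $\{\hat Z_1^{s(j)}=z\}$ is determined by $Z$ and has positive probability, and $J_{s(j)}\ne j$ almost surely on it.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:converse}]
For (a), take missions $1,\dots,d$, all with deadline $T$. Let $X_t=J_t$ and $f_j(X)=\mathbf 1\{J_T=j\}$. Each $f_j$ has positive mean, so Lemma~\ref{lem:mission} applies.

For (b), take missions $(l,s)\in[n]\times[T]$, where $(l,s)$ has deadline $s$. The deadlines sum to $nT(T+1)/2$. Let $\iota$ map the possible values of $J_t$ injectively into $[0,1]$, and let $\mathbf e_l$ be the standard basis vectors. For $0<\delta<1$ put
\[
X_t=c_t\Big(\sum_{l=1}^n\mathbf 1\{J_t=(l,t)\}\,\mathbf e_l+\delta\,\iota(J_t)\,\mathbf e_1\Big),
\]
where $c_t>0$ makes $\tr R_{X_t}=1$. Then $X_t$ determines $J_t$, and $c_t$ stays bounded as $\delta\to0$.

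Let $(l,s)$ be the mission given by Lemma~\ref{lem:mission}. With positive probability, Eve knows that the $l$-th coordinate of $X_s$ lies in $[0,c_s\delta]$. Its prior mean is at least $c_s\Pr(J_s=(l,s))$. Choose $\delta$ smaller than all these probabilities. Then $\E[X_s|Z]\ne\E X_s$ with positive probability, and so $D_W\le D_E<1=D_E^{\max}=D_W^{\max}$.

For (c), take $n=1$ in the same example. On the same event $D(s,Z)\le c_s^2\delta^2$, which is at most $\eta$ when $\delta$ is small.
\end{IEEEproof}

\section{Conclusion}
Over a finite horizon, every square-integrable state process with known law can be given perfect distortion-based security in real time. The key length needed to cover all such processes is of order $\log(nT)$. For a fixed fraction of the maximum worst case distortion it is $2\log_2T+O(1)$. Two questions remain. The first is the exact power of $T$ in the number of key values needed to hide $d$ statistics, which lies between $1$ and $2$. The second is computational. Our schemes need conditional expectations under the law of the process, and we have proved only that they exist.

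\section{Appendices}
\subsection{Results Used in the Proofs}
\label{app:tools}
\begin{enumerate}
\item[(T1)] \emph{Banaszczyk~\cite{banaszczyk}.} Let $\mathcal K$ be a convex body of standard Gaussian measure at least $1/2$. Any finitely many vectors of Euclidean norm at most $1/5$ have a signed sum in $\mathcal K$.
\item[(T2)] \emph{Matrix Gaussian series~\cite[Thm.~4.1]{tropp}.} Let $W_p$ be symmetric $N\times N$ matrices with $\|\sum_pW_p^2\|\le v$, and let $\zeta_p$ be independent standard Gaussians. Then $\Pr(\|\sum_p\zeta_pW_p\|\ge s)\le2Ne^{-s^2/(2v)}$.
\item[(T3)] \emph{Ball, Carlen and Lieb~\cite{bcl}.} For $q\ge2$, we have $\|S+\Delta\|_q^2+\|S-\Delta\|_q^2\le2\|S\|_q^2+2(q-1)\|\Delta\|_q^2$.
\item[(T4)] \emph{Beck and Fiala~\cite{beck}.} Any finitely many real vectors of $\ell_1$-norm at most $1$ have a signed sum of $\ell_\infty$-norm at most $2$.
\end{enumerate}

\subsection{Proof of Lemma~\ref{lem:round}}
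\label{app:round}
First suppose that each $\nu_i$ is uniform on a list of $2^{j_0}$ labels. In this case we assume only $\|G-\mu I\|\le\mu/3$.

\noindent\textbf{Atoms.} We halve the lists repeatedly. When a half $I_b$ is at level $j$, each $i\in I_b$ owns $2^j$ atoms. An atom $\alpha$ has a label $(Y_\alpha,a_\alpha)$, a multiplier $\rho_\alpha$, and a mass $m_\alpha=2^{-j}\rho_\alpha$. Initially $j=j_0$ and $\rho_\alpha=\rho_i$. During the procedure, $G$ denotes the matrix whose two blocks are the current sums $\sum_\alpha m_\alpha Y_\alpha$ over the two halves.

For $j=j_0,\dots,1$ we make two moves. The first takes $I_1$ from level $j$ to level $j-1$, and the second does the same for $I_2$. In a move, the half being reduced is \emph{active} and the other is \emph{passive}. We check below that before every move
\begin{equation}
\rho_\alpha\in[1/2,2]\ \text{ for all atoms},\qquad\|G-\mu I\|\le\mu/2.
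\label{eq:running}
\end{equation}

\noindent\textbf{Choosing signs.} Pair the atoms of each active index arbitrarily. For a pair $p=(\alpha,\beta)$ put
\[
W_p=\rho_\alpha Y_\alpha-\rho_\beta Y_\beta,\qquad u_p=\rho_\alpha a_\alpha-\rho_\beta a_\beta.
\]
Let $\ell_p$ be the value of $\ell$ on $W_p$ placed in the active block. Then $\|W_p\|\le2$, $|\ell_p|\le2$ and $\|u_p\|\le4$. Also
\[
W_p^2\preceq2(\rho_\alpha^2Y_\alpha^2+\rho_\beta^2Y_\beta^2)\preceq4(\rho_\alpha Y_\alpha+\rho_\beta Y_\beta),
\]
so~\eqref{eq:running} gives $\|\sum_pW_p^2\|\le6\cdot2^j\mu$.

For a passive atom put $\phi_\alpha=a_\alpha/\|a_\alpha\|$, or $\phi_\alpha=0$ if $a_\alpha=0$. Since $Y_\alpha^\circ=a_\alpha\phi_\alpha'$, the matrix
\[
\Sigma=\sum_{\alpha\text{ passive}}m_\alpha a_\alpha\phi_\alpha'
\]
is a principal submatrix of $G$. Hence $\Sigma\succeq(\mu/2)I$. (If $r=0$, everything involving $a$ and $\Sigma$ is omitted.)

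Let $\mathcal K$ be the convex set of triples $(u,s,\zeta)\in\R^r\times\R\times\R^{\text{pairs}}$ such that
\[
|\phi_\alpha'\Sigma^{-1}u|\le\frac2\mu\sqrt{2(q+j)}\ \text{ for all passive }\alpha,\qquad|s|\le2,\qquad\Big\|\sum_p\zeta_pW_p\Big\|\le\sqrt{12\cdot2^j\mu q}.
\]
Consider a standard Gaussian triple. There are at most $2^jM$ passive atoms, so the first condition fails with probability at most $2\cdot2^jMe^{-q-j}\le1/8$. The second fails with probability less than $1/8$. By (T2), the third fails with probability at most $2Ne^{-q}\le1/8$. Thus $\mathcal K$, intersected with a large ball, has Gaussian measure above $1/2$.

The vectors $(u_p,\ell_p,\mathbf e_p)$ have norm at most $\sqrt{21}<5$. By (T1), there are signs $\sigma_p$ with
\begin{equation}
\Big(\sum_p\sigma_pu_p,\ \sum_p\sigma_p\ell_p,\ \sigma\Big)\in25\,\mathcal K.
\label{eq:signs}
\end{equation}
Replace $\sigma$ by $-\sigma$ with probability $1/2$. Since $\mathcal K$ is symmetric, \eqref{eq:signs} still holds.

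\noindent\textbf{The move.} In each active pair $p=(\alpha,\beta)$, keep $\alpha$ if $\sigma_p=1$ and keep $\beta$ otherwise. The survivor retains its multiplier, so its mass doubles. Put $u=\sum_p\sigma_pu_p$. Multiply the multiplier of each passive atom by $1-\theta_\alpha$, where
\[
\theta_\alpha=2^{-j}\phi_\alpha'\Sigma^{-1}u.
\]
The change in every mass is an odd function of $\sigma$, so it has conditional mean zero. The sum $\sum_\alpha m_\alpha a_\alpha$ changes by $2^{-j}u$ on the active half and by $-2^{-j}\Sigma\Sigma^{-1}u$ on the passive half. Its total is therefore unchanged.

By~\eqref{eq:signs}, $|\theta_\alpha|\le C2^{-j}\sqrt{q+j}/\mu$. So each surviving multiplier changes by at most $C2^{-j}\sqrt{q+j}/\mu$. The passive block of $G$ changes by at most $\frac32\mu\max_\alpha|\theta_\alpha|\le C2^{-j}\sqrt{q+j}$ in norm. The active block changes by $2^{-j}\sum_p\sigma_pW_p$. This has norm at most $C2^{-j/2}\sqrt{q\mu}$, and contributes at most $C2^{-j}$ to the change in $\ell(G)$.

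These bounds are summable over $j\ge1$. Assuming $\mu\ge1$, their sums give (b) and (c) at every stage, with a constant $C_1$ that does not depend on $j_0$ or $C_0$. Now choose $C_0\ge1$ so large that $C_1\sqrt q/\mu\le1/4$ and $C_1\sqrt{q\mu}\le\mu/6$. Then~\eqref{eq:running} holds before every move, by induction.

At level $0$, each index $i$ owns one atom, which defines $(Y_i,a_i)$ and $\tilde\rho_i$. The masses are martingales, which gives~\eqref{eq:labelmean}. The conserved sum gives (a).

\noindent\textbf{General laws.} Approximate each $\nu_i$ weakly by uniform laws on lists of $2^{j_0}$ labels, with $j_0\to\infty$. The corresponding matrices converge to $G$, so the case above applies for large $j_0$. The resulting joint laws live on the compact space $(\mathcal S\times[1/2,2])^M$, and a subsequence converges weakly. Conditions (a)--(c) are closed and their parameters converge, so they hold on the support of the limit. Identity~\eqref{eq:labelmean} passes to the limit for continuous $\varphi$. It then holds for all bounded Borel $\varphi$. \hfill$\blacksquare$

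\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}
We may assume that $\E f(X)=0$ and that $f(X)$ is not almost surely zero. Let $V_t=\E[f(X)|X_1^t]$, so that $V_0=0$ and $V_T=f(X)$. Apply Lemma~\ref{lem:lewis} to each $V_t$, obtaining a subspace $E_t$ of dimension $r_t$ and a map $L_t$. Put
\[
v_t=L_tV_t,\qquad N=\sum_{t=1}^Tr_t,\qquad g=\diag\big(\Phi(v_1),\dots,\Phi(v_T)\big),\qquad h=1+\sum_{t=1}^T\|v_t\|.
\]
Then $1\le N\le dT$, $0\preceq g\preceq hI$ and $\E g=I$. Also $H\coloneqq\E h=1+N\le2dT$.

Let $g_t$ and $h_t$ be the conditional expectations of $g$ and $h$ given $X_1^t$, regarded as functions of the history. Note that $h_t\ge1$. Define the tilted transition laws
\begin{equation}
\tilde P_t(d\xi|x_1^{t-1})=\frac{h_t(x_1^{t-1},\xi)}{h_{t-1}(x_1^{t-1})}\,P_t(d\xi|x_1^{t-1}).
\label{eq:tilt}
\end{equation}

Put $q=\ln(16M)$ and $\mu=M/(2H)$. We will need
\begin{equation}
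\mu\ge C_3Tq^2
\label{eq:mu}
\end{equation}
for a large absolute constant $C_3$. To see that this holds, write $M=c\,dT^2\Lambda^2$ with $\Lambda=\log_2(2dT)\ge1$. The hypothesis on $k$ says that $c\ge2^C$. We have $\mu\ge cT\Lambda^2/4$ and $q\le\Lambda(\ln(16c)+4)$. So~\eqref{eq:mu} holds if $C$ is large enough, and then also $M\ge N$.

\noindent\textbf{Invariants.} The packet $Z_t$ lists pairs $(x_t^i,\rho_t^i)_{i\in[M]}$. We set $\rho_0^i=1$ and
\[
w_t^i=\frac{H\rho_t^i}{h_t(\bx_t^i)},\qquad G_t=\diag\Big(\sum_{i\in I_1}\rho_t^i\frac{g_t(\bx_t^i)}{h_t(\bx_t^i)},\ \sum_{i\in I_2}\rho_t^i\frac{g_t(\bx_t^i)}{h_t(\bx_t^i)}\Big).
\]
We construct the packets so that~\eqref{eq:unbiased} holds and, almost surely,
\begin{equation}
\sum_iw_t^iV_t(\bx_t^i)=0,\qquad|\rho_t^i-1|\le\frac t{4T},\qquad\|G_t-\mu I\|_q^2\le\frac{t\mu^2}{16T}.
\label{eq:invariants}
\end{equation}
These hold at $t=0$, because $V_0=0$ and $G_0=\mu I$.

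\noindent\textbf{One step.} Suppose that~\eqref{eq:invariants} holds at time $t-1$. Define $\mathcal S$ using the coordinates of the $t$-th diagonal block of $g$. For decoy $i$, give a possible next state $\xi$ the label
\[
(Y,a)=\Big(\frac{g_t}{h_t},\frac{v_t}{h_t}\Big)(\bx_{t-1}^i,\xi).
\]
The $t$-th block of $g_t$ is $\Phi(v_t)$, since $v_t$ depends only on $X_1^t$. So this label lies in $\mathcal S$. Let $\nu_i$ be its law when $\xi$ has law $\tilde P_t(\cdot|\bx_{t-1}^i)$. By~\eqref{eq:tilt} and the tower property,
\begin{equation}
\int Y\,d\nu_i=\frac{g_{t-1}}{h_{t-1}}(\bx_{t-1}^i),\qquad\int a\,d\nu_i=\frac{L_tV_{t-1}}{h_{t-1}}(\bx_{t-1}^i).
\label{eq:means}
\end{equation}

Put $S=G_{t-1}-\mu I$. Choose a linear functional $\lambda$ with $\lambda(S)=\|S\|_q$ and $|\lambda(W)|\le\|W\|_q$ for all $W$. Since $(2N)^{1/q}\le e$, we have $\|W\|\le\|W\|_q\le e\|W\|$. We can therefore apply Lemma~\ref{lem:round} with $\rho_i=\rho_{t-1}^i$, $G=G_{t-1}$ and $\ell=\lambda/e$.

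Set $\rho_t^i=\tilde\rho_i$. Draw $x_t^i$ from the conditional law of $\xi\sim\tilde P_t(\cdot|\bx_{t-1}^i)$ given that its label is $(Y_i,a_i)$. This is well defined, because~\eqref{eq:labelmean} makes the law of $(Y_i,a_i)$ equivalent to $\nu_i$. For bounded Borel $\psi$, \eqref{eq:labelmean} gives
\[
\E[\rho_t^i\psi(x_t^i)\,|\,Z_1^{t-1}]=\rho_{t-1}^i\int\psi\,d\tilde P_t(\cdot|\bx_{t-1}^i).
\]
The choice $\psi(\xi)=H\varphi(\xi)/h_t(\bx_{t-1}^i,\xi)$ yields~\eqref{eq:unbiased}.

\noindent\textbf{The invariants are preserved.} By part (a) of the lemma and~\eqref{eq:means},
\[
L_t\sum_iw_t^iV_t(\bx_t^i)=L_t\sum_iw_{t-1}^iV_{t-1}(\bx_{t-1}^i)=0.
\]
Each $V_t(\bx_t^i)$ lies in $E_t$, where $L_t$ is injective. This proves the first invariant. The second follows from part (b), since~\eqref{eq:mu} gives $C_1\sqrt q/\mu\le1/(4T)$.

For the third, put $\Delta=G_t-G_{t-1}$. We have
\[
\|S-\Delta\|_q^2\ge\lambda(S-\Delta)^2\ge\|S\|_q^2-2\|S\|_q|\lambda(\Delta)|.
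\]
Combining this with (T3), part (c), and $\|S\|_q\le\mu/4$ gives
\begin{align*}
\|S+\Delta\|_q^2&\le\|S\|_q^2+2\|S\|_q|\lambda(\Delta)|+2(q-1)\|\Delta\|_q^2\\
&\le\|S\|_q^2+\tfrac12eC_1\mu\sqrt q+2e^2C_1^2q^2\mu\ \le\ \|S\|_q^2+C_2q^2\mu.
\end{align*}
By~\eqref{eq:mu} with $C_3\ge16C_2$, the last term is at most $\mu^2/(16T)$. This completes the induction.

At time $T$ we have $\sum_iw_T^if(\bx_T^i)=0$ almost surely. By Lemma~\ref{lem:decoy}, the resulting scheme satisfies $\E[f(X)|Z]=0$. \hfill$\blacksquare$

\subsection{Proofs of Theorems~\ref{thm:approx} and~\ref{thm:forever}}
\label{app:approx}
Here the halving procedure is needed only in a simpler form.

\begin{lemma}
\label{lem:bf}
Any laws $\nu_1,\dots,\nu_m$ on the unit $\ell_1$-ball of $\R^r$ have a coupling $(u_1,\dots,u_m)$ such that, almost surely, every coordinate of $\sum_c(u_c-\E u_c)$ is at most $4$ in absolute value.
\end{lemma}
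\begin{IEEEproof}
Suppose each $\nu_c$ is uniform on $2^{j_0}$ points. At level $j$, pair the points within each list. The differences have $\ell_1$-norm at most $2$, so (T4) gives signs whose signed sum has $\ell_\infty$-norm at most $4$. Flip all the signs together with probability $1/2$, and keep one point of each pair accordingly. Each point survives with probability $1/2$. The sum of the list averages changes by at most $4\cdot2^{-j}$ in each coordinate, and $\sum_{j\ge1}4\cdot2^{-j}=4$. General laws follow by weak limits, as in Appendix~\ref{app:round}.
\end{IEEEproof}

In both proofs we take $M=mb$ and group the decoys into $m$ blocks of size $b$. Here $b$ is the least power of two with $b\ge2/\epsilon$. The \emph{block process} consists of $b$ independent copies $X^{(1)},\dots,X^{(b)}$ of $X$. Let $\mathcal F_t$ be its history up to time $t$, and put
\[
y_s=\frac1{b^2}\sum_{i<j}\big\|X_s^{(i)}-X_s^{(j)}\big\|^2.
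\]
This is the empirical variance of the block at time $s$, and $\E y_s=(1-1/b)\tr R_{X_s}$. All members of block $c$ receive the same weight $w_t^c$. By Lemma~\ref{lem:decoy} and the law of total variance,
\begin{equation}
D(s,Z)\ge\frac{\sum_cw_T^c\,y_s^c}{\sum_cw_T^c},
\label{eq:blocks}
\end{equation}
where $y_s^c$ is the value of $y_s$ on block $c$.

\noindent\textbf{Proof of Theorem~\ref{thm:approx}.} Let $m$ be the least power of two with $m\ge16T(T+1)/\epsilon$. Then $M\le256T^2/\epsilon^2$. For $s\in[T]$ put $\hat y_s=y_s/\E y_s$, or $\hat y_s=1$ if $\E y_s=0$. Put $\hat y_0=1$, and define
\[
h=\sum_{s=0}^T\hat y_s,\qquad H=\E h=T+1,\qquad h_t=\E[h|\mathcal F_t],\qquad u_t=\frac{\big(\E[\hat y_s|\mathcal F_t]\big)_{s=0}^T}{h_t}.
\]
Tilt the transitions of the block process by $h_t/h_{t-1}$, as in~\eqref{eq:tilt}. Under the tilted law, $u_t$ is a martingale in the probability simplex, and every coordinate of $u_0$ is $1/H$.

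At each step, use Lemma~\ref{lem:bf} to couple the tilted laws of the $m$ vectors $u_t^c$. Then draw the next state of each block from its tilted law conditioned on $u_t^c$. The packet lists these states. Give block $c$ the weight $w_t^c=H/h_t^c$. The weight cancels the tilt, so every member of every block satisfies~\eqref{eq:unbiased}.

After $T$ steps, each coordinate of $\sum_cu_T^c$ is within $4T$ of $m/H$. Thus, for $s=0,\dots,T$,
\[
\Big|\frac1m\sum_cw_T^c\,\hat y_s^c-1\Big|\le\frac{4T(T+1)}m\le\frac\epsilon4.
\]
The case $s=0$ bounds the denominator in~\eqref{eq:blocks}. Hence
\[
D(s,Z)\ge\frac{1-\epsilon/4}{1+\epsilon/4}\Big(1-\frac1b\Big)\tr R_{X_s}\ge(1-\epsilon)\tr R_{X_s}.
\]
\hfill$\blacksquare$

\noindent\textbf{Proof of Theorem~\ref{thm:forever}.} Let $m$ be the least power of two with $m\ge8\tau^2/\epsilon$. Then $M\le64\tau^2/\epsilon^2$. We use no tilt, and all weights equal $1$. In Lemma~\ref{lem:decoy} we then have $\Q_i=\Q$ for every $i$, also on infinite sequences. So $Z$ is independent of $K$, and~\eqref{eq:blocks} holds with equal weights.

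Since $0\le y_s\le B^2$, at step $t$ we can apply Lemma~\ref{lem:bf} to the vectors
\[
u_t=\frac1{\tau B^2}\big(\E[y_s|\mathcal F_t]\big)_{s=t}^{t+\tau-1}.
\]
Fix $s$, and let $t_0=\max(s-\tau,0)$. In each of the steps $t_0+1,\dots,s$, the sum over blocks of $\E[y_s|\mathcal F_t]$ changes by at most $4\tau B^2$. In the block process the members are conditionally independent given $\mathcal F_{t_0}$, so $\E[y_s|\mathcal F_{t_0}]\ge(1-1/b)\sigma_s^2(\tau)$. Using $\sigma_s^2(\tau)\le B^2$, we obtain
\[
D(s,Z)\ge\frac1m\sum_cy_s^c\ge\Big(1-\frac1b\Big)\sigma_s^2(\tau)-\frac{4\tau^2B^2}m\ge\sigma_s^2(\tau)-\epsilon B^2.
\]
\hfill$\blacksquare$

\end{document}
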